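\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}{p^{\star}}
\newcommand{\fo}{f^{\circ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\regret}{\mathtt{regret}}
\newcommand{\avg}{\frac1n\sum_{t=1}^n}

\title{Policy Learning under Unknown Propensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatment rules are often learned from logs in which some treatments almost never appear. If the logging probabilities (the propensities) are known, pessimistic learners cope well: their regret depends only on how often the log agrees with the \emph{best} rule. Jin, Ren, Yang and Wang left open whether this is possible when the propensities have to be estimated. The main obstacle they identify is a finite-sample confidence bound that depends on the rule and can be computed from the data.

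We construct such a bound and determine the minimax regret. The learner has $M$ candidate logging policies, one of which is within expected error $\alpha$ of the truth. We assume neither uniform overlap nor a model of the outcomes, and the data may be collected adaptively. Suppose the policy class has dimension $d$ and the best rule has propensity at least $c$. Then the minimax regret after $n$ rounds is of order $\sqrt{d/(nc)}+(\alpha+\log M/n)/c$, up to a logarithmic factor in the first term. In particular, learning the propensities costs $\log M/n$ rather than its square root. We prove matching bounds for arbitrary lower tails of the best rule's propensity. Our method follows Rothblum and Yona's approach to miscalibrated predictors, moving a threshold according to the anticipated error, and we show that anticipating the error is necessary.
\end{abstract}

\section{Introduction}

Hospitals and online platforms keep records of whom they treated, how, and with what result. Policy learning uses such records to select a treatment rule from a class $\Pi$. The standard approach estimates the value of each rule by weighting every observed outcome with the inverse of its \emph{propensity}, the probability with which the logged treatment was assigned \cite{KT18,AW21}. Its analysis requires \emph{uniform overlap}: every treatment has substantial probability for every individual. Real logs often violate this, since physicians avoid treatments they believe to be poor.

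Pessimism removes the requirement. The learner maximizes a lower confidence bound on the value, so a poorly covered rule cannot win by luck. The regret is then governed by the coverage of the best rule alone \cite{JRYW,WKS24,GNP24}. These guarantees assume that the propensities are known exactly. In observational data, where overlap is most in doubt, they must be fitted.

Jin, Ren, Yang and Wang \cite{JRYW} pose the extension to estimated propensities as an open problem, in three parts. Without uniform overlap, one has to (i) characterize the error of the estimated propensities, (ii) characterize its effect on the estimated values, and (iii) convert this into a confidence width $R(\pi)$ that depends on the data and the policy and is valid in finite samples. They note that (iii) remains challenging even if modelling assumptions take care of (i) and (ii), and that the difficulty persists for adaptively collected data.

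\subsection{From logs to decisions under unknown propensities}

A propensity model is a probability predictor, and we are asking how to act on it when it is slightly wrong. Rothblum and Yona \cite{RY23} study this question for a risk predictor that informs a single binary decision. They fix an anticipated error $\alpha$ and choose the treatment threshold with the least worst-case regret. They find that the worst case involves at most two values, and that the classical threshold needs correcting only near the ends of the unit interval, where small errors are expensive. Inverse weighting also makes small errors near zero expensive. It also has a threshold, namely the level at which propensities are clipped. We carry their approach over to this setting.

For an illustration, suppose a model says that a drug is given to $1.5\%$ of patients. Two thirds of its recipients recover, against $58\%$ under standard care. If the model is exact, the drug is better, and a large enough log proves it. Now suppose instead that half of all patients would recover on the drug, and that physicians give it to $2\%$ of those patients and to $1\%$ of the others. The model is off by half a percentage point, two thirds of the recipients still recover, and the drug is worse. A confidence bound that accounts only for sampling noise will eventually endorse it. How much more caution is needed, and how much does it cost?

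We obtain three results.

\textbf{(1) A confidence bound for estimated propensities.} We are given a set $\F$ of $M$ candidate logging policies, one of which has expected error at most $\alpha$. A pre-trained black-box model is the case $M=1$, a well-specified class is the case $\alpha=0$, and infinite classes are handled by covering. We construct value estimates and computable widths $R(\pi)$ that are valid for all $\pi\in\Pi$ at once (Theorem~\ref{thm:certificate}). The pessimistic learner has regret at most $2R(\pi^\star)$, where $\pi^\star$ is the best rule. This answers all three parts of the question of \cite{JRYW}, for both i.i.d.\ and adaptive data.

\textbf{(2) The minimax regret.} The regret is the sum of a \emph{sampling cost}, which is paid even when the propensities are known, and a \emph{selection cost}. Up to a factor of two, the selection cost is the largest fraction of the population on which the log follows $\pi^\star$ with total probability at most $\alpha+\log M/n$. We prove a matching lower bound for every distribution on $[0,1/3]$ of the propensity of $\pi^\star$ (Theorem~\ref{thm:minimax}). The selection cost is matched up to an absolute constant, and the sampling cost up to the square root of a logarithm.

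The dependence on $\log M/n$ is the main technical point. Propensities in a class of size $M$ can in general be learned only to accuracy $\sqrt{\log M/n}$. Earlier bounds for policy learning either pay the propensity error at first order \cite{KT18} or offset it with an accurate outcome model \cite{AW21}. We offset it with no outcome model. In its place we use a sequence of binary decisions, each chosen to guard against the worst outcome of that round.

\textbf{(3) The error has to be anticipated.} There is a family of instances on which regret $\widetilde O(n^{-1/3})$ is achievable when $\alpha$ is given, while every learner that is not given $\alpha$ has constant worst-case regret (Proposition~\ref{prop:trust}).

\textbf{Organization.} Section~\ref{sec:prelims} sets up the problem and Section~\ref{sec:costs} introduces the two costs. Section~\ref{sec:trust} shows what goes wrong when a model is taken at face value. Section~\ref{sec:main} presents the learner and the main theorems, and Section~\ref{sec:rates} works out several examples. Sections~\ref{sec:related} and~\ref{sec:discuss} cover related work and limitations. All proofs are in the appendix.

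\section{Preliminaries}
\label{sec:prelims}

There are $K\ge2$ actions and $n\ge2$ rounds. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

\textbf{Data.} In round $t$, a context $X_t\sim\D$ is drawn independently of the history of earlier rounds. An action $A_t$ is drawn from $\ps_t(\cdot\mid X_t)$, where the kernel $\ps_t$ may depend on the history. We then observe a reward $Y_t\in[0,1]$ whose mean, given the history, $X_t$ and $A_t$, is $\mu(X_t,A_t)$. We call such a sequence of kernels a \emph{logging policy}. The learner knows none of $\D$, $\ps$ and $\mu$, and the function $\mu$ is arbitrary.

\textbf{Policies.} A policy $\pi$ maps contexts to actions and has value $V(\pi)=\E_{x\sim\D}\,\mu(x,\pi(x))$. A learner outputs $\hat\pi\in\Pi$, and its regret is $\sup_{\pi\in\Pi}V(\pi)-V(\hat\pi)$. We take $\Pi$ countable to avoid questions of measurability, and assume that its Natarajan dimension is at most $d$, where $d\ge1$. By Natarajan's lemma \cite[Lemma 29.4]{SB14}, $\Pi$ induces at most
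\[
N=\min\{|\Pi|,\ (nK^2)^d\}
\]
action patterns on any $n$ contexts.

\subsection{Propensity models}

\begin{definition}[$\alpha$-accurate model]
A propensity model is a known set $\F$ of $M$ logging policies. It is $\alpha$-accurate if some fixed $\fo\in\F$ satisfies, almost surely,
\[
\avg \E_{x\sim\D}\big\|\ps_t(\cdot\mid x)-\fo_t(\cdot\mid x)\big\|_1\le\alpha .
\]
\end{definition}

The error is additive and averaged. Thus $\fo$ may be wrong by an unbounded factor on rare actions, and arbitrarily wrong on a small set of contexts. The definition resembles expected calibration error, but it compares probabilities per individual instead of per level set. Section~\ref{sec:trust} shows that calibration on level sets would not be enough.

For a logging policy $f$ we write $f_t(a)=f_t(a\mid X_t)$ and $f_t^\pi=f_t(\pi(X_t))$.

\subsection{Overlap}

\begin{definition}[Overlap profile]
Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the data. The overlap profile of $\pi$ is the random variable $Z_\pi=\ps_T(\pi(X_T))$. The empirical profile $Z^n_\pi$ is the same variable with the data held fixed.
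\end{definition}

For i.i.d.\ data, $Z_\pi$ is the true propensity of $\pi$'s action at a random context. It may equal zero with positive probability. We write $Z'\succeq Z$ if $Z'$ stochastically dominates $Z$.

\section{From Uniform Overlap to Two Costs}
\label{sec:costs}

Instead of summarizing a profile by its smallest value, we use two quantities. For a random variable $Z\in[0,1]$, $\eps>0$ and $\gamma\ge0$, define
\begin{equation}
\label{eqn:costs}
S(Z;\eps)=\inf_{\lambda>0}\Big\{\E\min\Big(1,\frac\lambda Z\Big)+\frac\eps\lambda\Big\},
\qquad
H(Z;\gamma)=\inf_{\theta>0}\Big\{\Pr[Z<\theta]+\frac\gamma\theta\Big\},
\end{equation}
with $\lambda/0=\infty$. We call $S$ the \emph{sampling cost}. Up to constants, it is the known-propensity bound of \cite{GNP24} for worst-case rewards, optimized over its tuning parameter. We call $H$ the \emph{selection cost}.

\begin{lemma}
\label{lemma:costs}
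Both costs lie in $[0,1]$, are nonincreasing in $Z$ under $\succeq$, and are nondecreasing in their second argument. Moreover:
\begin{enumerate}
\item[(a)] $H(Z;\eps)\le S(Z;\eps)$. For $b\ge1$, $S(Z;b\eps)\le\sqrt b\,S(Z;\eps)$ and $H(Z;b\gamma)\le b\,H(Z;\gamma)$.
\item[(b)] Some $g:[0,1]\to[0,1]$ has $\E[Zg(Z)^2]\le\eps$ and $\E g(Z)\ge S(Z;\eps)/2$.
\item[(c)] Every $h:[0,1]\to[0,1]$ with $\E[Zh(Z)]\le\gamma$ has $\E h(Z)\le H(Z;\gamma)$, and some such $h$ has $\E h(Z)\ge H(Z;\gamma)/2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:costs}. Part (c) gives $H$ its meaning. It is essentially the size of the largest group whose propensities could all be doubled, or erased, within an error budget of $\gamma$.

\section{Trusting the propensity model}
\label{sec:trust}

The simplest way to use a model is to hand it to a learner designed for known propensities. The example in the introduction shows why this can fail.

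\begin{proposition}
\label{prop:trust}
Fix $n$ and $c\in(0,1/3]$. There are two policies, a model $\F=\{f\}$, and i.i.d.\ instances $\I_0,\I_1,\dots,\I_J$ with the following properties.
\begin{itemize}
\item In $\I_0$, the model is exact and the better policy has propensity $3c/2$ everywhere.
\item In each $\I_j$ with $j\ge1$, the model is $c$-accurate and perfectly calibrated, and the better policy has propensity at least $1/3$ everywhere.
\item Every learner satisfies $\E_{\I_0}[\regret]+\max_{j\ge1}\E_{\I_j}[\regret]\ge1/24$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:trust}.

\textbf{Example} (Vanishing error, constant regret). Take $c=n^{-1/3}$. A learner with the usual known-propensity guarantee has regret $\widetilde O(1/\sqrt{nc})=\widetilde O(n^{-1/3})$ on $\I_0$. It therefore has regret at least $1/24-o(1)$ on some $\I_j$, although the model's error there tends to zero and the better policy is well covered. The learner of the next section has regret $\widetilde O(n^{-1/3})$ on every one of these instances, provided it is told the corresponding $\alpha\in\{0,c\}$.

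\section{Policy learning under unknown propensities}
\label{sec:main}

The example tells us that the learner must be given an error level and must act on it. We therefore ask:
\begin{center}
\emph{Given an $\alpha$-accurate model, what is the least worst-case regret\\ if only the best policy is assumed to be covered?}
\end{center}
For a profile $Z$, this is the value of the min-max problem
\begin{equation}
\label{eqn:minimax}
\mathfrak R(Z)=\sup_{\Pi,\F}\ \inf_{\text{learners}}\ \sup_{\text{instances}}\ \E[\regret].
\end{equation}
The outer supremum is over context spaces, classes $\Pi$ of Natarajan dimension at most $d$, and models of size at most $M$. The inner one is over instances in which $\F$ is $\alpha$-accurate and some optimal $\pi^\star\in\Pi$ has $Z_{\pi^\star}\succeq Z$.

Our learner does not need to know $Z$. Fix $\delta\in(0,1)$, let $\T=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$, and set
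\begin{equation}
\label{eqn:params}
\eps=\frac{\log(8N|\T|^2/\delta)}n,
\qquad
\gamma=2\alpha+\frac{\log M+3\log(4/\delta)}n .
\end{equation}

\textbf{Forecasting the propensities.} We pass through the log in order, using the Soft-Bayes update of \cite{OLL17}. Start with $\rho_1(f)=1/M$, and let
\begin{equation}
\label{eqn:softbayes}
p_t(a)=\sum_{f\in\F}\rho_t(f)f_t(a),
\qquad
\rho_{t+1}(f)=\rho_t(f)\cdot\frac{p_t(A_t)+f_t(A_t)}{2p_t(A_t)} .
\end{equation}
If $p_t(A_t)=0$, the weights are left unchanged. The weights stay positive and sum to one.

\textbf{The conservative threshold.} For each policy $\pi$, compute
\[
\widehat S(\pi)=\min_{\lambda\in\T}\Big\{\avg\min\Big(1,\frac\lambda{p_t^\pi}\Big)+\frac\eps\lambda\Big\},
\qquad
\widehat H(\pi)=\min_{\theta\in\T}\Big\{\avg\one[p_t^\pi<\theta]+\frac\gamma\theta\Big\},
\]
and let $\hat\lambda$ and $\hat\theta$ be the smallest minimizers. If the forecasts were exact, we would clip them at $\hat\lambda$. We clip instead at
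\begin{equation}
\label{eqn:threshold}
\hat\tau(\pi)=\max\{\hat\lambda,\ \hat\theta/2\}.
\end{equation}
The change affects only the rounds with the smallest forecasts, which make up at most an $\widehat H(\pi)$ fraction of the log.

\textbf{Worst-case imputation.} Fix $\pi$ and $\tau\in\T$. Let $w(z)=1/\max\{z,\tau\}$ and $I_t=\one[A_t=\pi(X_t)]$. We use the augmented inverse propensity estimator \cite{RRZ94},
\begin{equation}
\label{eqn:estimator}
\widehat V_\tau(\pi)=\avg\Big(m_t+I_t\,(Y_t-m_t)\,w(p_t^\pi)\Big).
\end{equation}
Ordinarily $m_t$ is a prediction of the reward. Here it is a binary decision, whose purpose is to keep the estimate close to the one we would have obtained, in hindsight, with the right candidate $f$. The scaled discrepancy in round $t$ is
\[
x_t(f)=\frac\tau6\,I_t\,(Y_t-m_t)\big(w(p_t^\pi)-w(f_t^\pi)\big).
\]
We track over-estimation and under-estimation with the weights $W_t^{\pm}(f)=\prod_{u\le t}(1\pm x_u(f))$, where $W_0^\pm(f)=1$. In round $t$ we decide
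\begin{equation}
\label{eqn:imputation}
m_t=\one[Q_t>0],
\qquad\text{where}\qquad
Q_t=\sum_{f\in\F}\big(W^+_{t-1}(f)-W^-_{t-1}(f)\big)\big(w(p_t^\pi)-w(f_t^\pi)\big).
\end{equation}
This choice does not look at $(A_t,Y_t)$. It minimizes the largest increase in total weight that any reward could cause.

\textbf{The output.} Let $\widehat V(\pi)=\widehat V_{\hat\tau(\pi)}(\pi)$ and
\[
R(\pi)=6\,\widehat S(\pi)+76\,\widehat H(\pi),
\qquad
\hat\pi\in\arg\max_{\pi\in\Pi}\big\{\widehat V(\pi)-R(\pi)\big\}.
\]
The maximum exists because the objective depends on $\pi$ only through its action pattern.

\begin{theorem}[Confidence bounds with estimated propensities]
\label{thm:certificate}
If $\F$ is $\alpha$-accurate, then with probability at least $1-\delta$ the following hold for all $\pi\in\Pi$:
\begin{align}
|\widehat V(\pi)-V(\pi)|&\le R(\pi), \label{eqn:valid}\\
V(\pi)-V(\hat\pi)&\le\min\{1,2R(\pi)\}\le C\big(S(Z^n_\pi;\eps)+H(Z^n_\pi;\gamma)\big). \label{eqn:oracle}
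\end{align}
\end{theorem}

The width $R(\pi)$ is computed from the forecasts alone, while the last bound involves the \emph{true} propensities of $\pi$ alone. The coverage of other policies plays no role. The next theorem shows that neither cost can be avoided.

\begin{theorem}[Minimax regret]
\label{thm:minimax}
Let $Z$ be any random variable with values in $[0,1/3]$, and write
\[
S=S\Big(Z;\frac dn\Big),\qquad H=H\Big(Z;\ \alpha+\frac{\log M}n\Big).
\]
For all $n,K\ge2$, $d,M\ge1$ and $\alpha\ge0$,
\[
\frac{S+H}{352}\ \le\ \mathfrak R(Z)\ \le\ C\Big(\sqrt{\log(nK)}\;S+H\Big).
\]
The upper bound is attained by $\hat\pi$ with $\delta=1/n$, and holds for every $Z\in[0,1]$. The lower bound holds already for i.i.d.\ data and two actions.
\end{theorem}

The lower bound needs some cap on $Z$, since a log that always follows $\pi^\star$ can be imitated.

The theorems are proved in Appendices~\ref{app:certificate} and~\ref{app:minimax}. The first three steps below correspond to the three parts of the question in \cite{JRYW}.
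\begin{enumerate}
\item The forecasts have average squared \emph{relative} error $O(\gamma)$ with respect to $\fo$, measured at the logged actions. This needs no lower bound on any propensity.
\item For every reward sequence, the decisions $m_t$ make the value estimate depend on that squared error instead of its square root. The estimate is within $12\gamma/\tau$ of the one that uses $\fo$.
\item The forecasts and $\fo$ agree within a factor of two on most rounds. The bias and variance of the estimate that uses $\fo$ can therefore be bounded from the data.
\item Up to constants, the selection cost is attained by a logger that splits each of the lowest propensity levels into just two values, $z$ and $2z$.
\end{enumerate}

\section{Concrete rates}
\label{sec:rates}

\textbf{The best policy is covered.} If $Z\equiv c\le1/3$, then $S(Z;\eps)=\min\{1,2\sqrt{\eps/c}\}$ and $H(Z;\gamma)=\min\{1,\gamma/c\}$. Up to the logarithmic factor on the sampling cost, the minimax regret is of order
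\[
\min\Big\{1,\ \sqrt{\frac d{nc}}+\frac\alpha c+\frac{\log M}{nc}\Big\}.
\]
The square-root term is the rate of \cite{JRYW} for known propensities. That rate survives whenever $\alpha\lesssim\sqrt{cd/n}$ and $\log M\lesssim\sqrt{ncd}$. The propensity model may thus be far more complex than the policy class.

\textbf{Polynomial tails.} Suppose $\Pr[Z<\theta]=(3\theta)^\kappa$ on $[0,1/3]$, with $\kappa>0$. For $\eps,\gamma\le1/2$, and with constants depending on $\kappa$,
\[
H(Z;\gamma)\asymp\gamma^{\frac\kappa{\kappa+1}},
\qquad
S(Z;\eps)\asymp
\begin{cases}
\sqrt\eps&\kappa>1,\\
\sqrt{\eps\log(1/\eps)}&\kappa=1,\\
\eps^{\frac\kappa{\kappa+1}}&\kappa<1.
\end{cases}
\]
This follows because, for small $\lambda$, $\E\min(1,\lambda/Z)$ is of order $\lambda$, $\lambda\log(1/\lambda)$ and $\lambda^\kappa$ in the three cases. For $\kappa>1$, the complexity of the propensity model is a higher-order effect. For $\kappa<1$, it matters as much as the complexity of the policy class.

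\textbf{Infinite models.} Consider multinomial logistic propensities with features of Euclidean norm at most one and a parameter in a $k$-dimensional ball of radius $B\ge1$. The action distribution is $2$-Lipschitz in the parameter. A $1/n$-net therefore adds at most $2/n$ to $\alpha$ and has $\log M\le k\log(1+2Bn)$. If the class is well specified and $Z_{\pi^\star}\ge c$, the expected regret is
\[
O\bigg(\sqrt{\frac{d\log(nK)}{nc}}+\frac{k\log(Bn)}{nc}\bigg).
\]
The propensities of other actions may be exponentially small in $B$.

\textbf{Adaptive logs.} Suppose the log was produced by one of $M$ known bandit algorithms, such as Thompson sampling with an unknown prior from a finite list, and the assignment probabilities were not recorded. If $\ps_t(\pi^\star(x)\mid x)\ge t^{-b}$ for some $b\in[0,1)$, then $Z_{\pi^\star}\ge n^{-b}$. A single trajectory then gives expected regret $\widetilde O(\sqrt{dn^{b-1}}+n^{b-1}\log M)$.

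\section{Further Related Work}
\label{sec:related}

\textbf{Policy learning.} Under uniform overlap, Kitagawa and Tetenov \cite{KT18} give a regret bound in which the propensity error enters at first order. Athey and Wager \cite{AW21} remove this term when an outcome model is accurate enough for the product of the two errors to be negligible. Pessimistic methods \cite{JRYW,WKS24,GNP24,SAAC24} drop uniform overlap and assume known propensities. Kallus and Zhou \cite{KZ18} minimize worst-case regret against a baseline when the true odds of treatment are within a fixed factor of the nominal odds. An additive error bound does not give such a factor near zero.

\textbf{Thresholds under anticipated error.} From Rothblum and Yona \cite{RY23} we take the formulation as a regret-minimization problem at a stated error level, the correction of a classical threshold near the boundary, and the search for two-valued worst cases. Their decision maker has no sample and faces no selection bias, and their thresholds are exactly optimal, whereas ours are optimal in rate. Choosing a cutoff by balancing a bias bound against noise is standard in off-policy evaluation \cite{WAD17}. Dorn \cite{Dorn25} gives conditions on black-box propensity and outcome models under which a clipped estimator yields asymptotically valid intervals for an average effect under weak overlap.

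\textbf{Estimation with black-box nuisances.} Jin and Syrgkanis \cite{JS25} prove that doubly robust estimation of average effects is rate-optimal when the fitted propensities are bounded away from zero and one. It has long been known that smooth propensities can be estimated at no first-order cost \cite{HIR03}. Recent work on scalar parameters, centered on the partial linear model, separates the approximation error of a black-box class from its stochastic error and reduces the effect of the latter \cite{GYCF26,Gu26,HS26}. Our budget $\alpha+\log M/n$ is a phenomenon of the same kind. We obtain it uniformly over a policy class, without overlap, and for adaptive data. Our lower bound uses the idea of Robins and Ritov \cite{RR97} of hiding a correlation between selection and outcomes.

\textbf{Multi-accuracy and online forecasting.} Kim et al.\ \cite{KKGKR22} observed that an outcome predictor whose residuals are uncorrelated with a class of weights competes with reweighting by every member of the class. Our decisions $m_t$ enforce a condition of this type for the differences $w(p_t^\pi)-w(f_t^\pi)$. Choosing a forecast so that a potential cannot grow is the method of defensive forecasting \cite{VTS05}, also used in online multi-calibration \cite{GJNPR22}. The product weights and their second-order bound come from \cite{CMS07}. Triangular discrimination, which measures the error of our forecasts, was used for contextual bandits in \cite{FK21}.

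\section{Discussion}
\label{sec:discuss}

Pessimistic policy learning does not require known propensities. It is enough to have a model and a bound on its error, and the two enter through the single budget $\alpha+\log M/n$.

Several limitations remain. Our bounds on the sampling cost differ by a factor of $\sqrt{\log(nK)}$. The constants are not optimized, and we have not evaluated the learner empirically. Evaluating one policy takes time linear in $M$, and we give no efficient algorithm for maximizing over $\Pi$. For adaptive data, the candidates must describe how the logger responds to its history, which is a substantive assumption. Finally, our lower bound relies on the rewards being unrestricted. An accurate outcome model should reduce the selection cost, and we do not know the optimal trade-off when both models have to be learned.

\appendix

\section{Proof of Lemma \ref{lemma:costs}}
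\label{app:costs}

Letting $\lambda,\theta\to\infty$ shows that both costs are at most one. Monotonicity is immediate from \eqref{eqn:costs}.

(a) The first claim follows from $\one[Z<\lambda]\le\min(1,\lambda/Z)$. For the second, replace $\lambda$ by $\sqrt b\,\lambda$. For the third, keep $\theta$ fixed.

(b) If $\E Z\le\eps$, take $g\equiv1$. Otherwise let $g_\lambda(z)=\min(1,\lambda/z)$. The map $\lambda\mapsto\E[Zg_\lambda(Z)^2]$ is continuous, is at most $\lambda$, and equals $\E Z$ at $\lambda=1$. So it equals $\eps$ at some $\lambda>0$. Since $zg_\lambda(z)\le\lambda$, we get $\eps/\lambda\le\E g_\lambda(Z)$. Hence $S(Z;\eps)\le2\E g_\lambda(Z)$.

(c) For every $\theta>0$ we have $h(Z)\le\one[Z<\theta]+Zh(Z)/\theta$, which gives the first claim. For the second, take $h\equiv1$ if $\E Z\le\gamma$, and $h(z)=\one[z=0]$ if $\gamma=0$. In the remaining case, there are $\theta>0$ and a function $h$, equal to $1$ below $\theta$ and to $0$ above it, such that $\E[Zh(Z)]=\gamma$. The value $h(\theta)\in[0,1]$ is chosen to handle a possible atom. Then
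\[
\E h(Z)=\E\Big[h(Z)\Big(1-\frac Z\theta\Big)\Big]+\frac\gamma\theta
\ \ge\ \frac12\Big(\Pr\Big[Z<\frac\theta2\Big]+\frac\gamma{\theta/2}\Big)
\ \ge\ \frac12H(Z;\gamma).
\]

\section{Proof of Proposition \ref{prop:trust}}
\label{app:trust}

We give a more general construction, which is used again in Appendix~\ref{app:minimax}.

Fix a random variable $Z\in[0,1/3]$, a function $h:[0,1]\to[0,1]$, and integers $d,J\ge1$. A context is $x=(z,r,\ell,b)$. Here $z$ is distributed as $Z$, and $r$ is Bernoulli with mean $h(z)$ given $z$. The index $\ell$ is uniform on $\{1,\dots,d\}$ and $b$ is uniform on $\{0,1\}^J$, independently of each other and of $(z,r)$. The class $\Pi$ consists of the $2^d$ maps from $\ell$ to $\{0,1\}$, and has dimension $d$.

Action $0$ always pays $7/12$. When $r=0$, action $1$ also pays $7/12$ and has propensity $z$. When $r=1$, the instances differ:
\begin{itemize}
\item In $\I_0$, action $1$ has propensity $3z/2$ and a Bernoulli$(2/3)$ reward.
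\item In $\I_j$, for $1\le j\le J$, action $1$ has propensity $(1+b_j)z$ and reward $b_j$.
\end{itemize}
Action $0$ takes the remaining probability, which is at least $1-2z\ge1/3\ge z$. So in every instance, every policy has $Z_\pi\succeq Z$. The $\ell_1$ distance between the logging policies of $\I_j$ and $\I_0$ at $x$ is $rz$, whose mean is $\E[Zh(Z)]$.

\begin{lemma}
\label{lemma:hidden}
If $J+1\ge\exp(2n\E[Zh(Z)])$, then every learner satisfies
\[
\E_{\I_0}[\regret]+\max_{j\ge1}\E_{\I_j}[\regret]\ \ge\ \frac{\E h(Z)}{24}.
\]
\end{lemma}

\begin{proof}
Let $P_j$ be the law of one observation $(x,a,y)$ in $\I_j$, and let $\sigma_j=2b_j-1$. Then $dP_j/dP_0=1+\sigma_ju$, where $u=0$ if $r=0$, and for $r=1$,
\[
u=\begin{cases}
1&a=1,\ y=1,\\
-1&a=1,\ y=0,\\
-z/(2-3z)&a=0.
\end{cases}
\]
Since $z\le1/3$,
\[
\E_{P_0}u^2=\E\Big[r\Big(\frac{3z}2+\frac{z^2}{2(2-3z)}\Big)\Big]\le2\E[Zh(Z)].
\]
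Under $P_0$, the signs $\sigma_j$ are uniform and independent of each other and of $u$. Hence
\[
\E_{P_0}[(1+\sigma_ju)(1+\sigma_ku)]=1+\one[j=k]\,\E_{P_0}u^2 .
\]
For the mixture $\bar P=J^{-1}\sum_{j\ge1}P_j^{\otimes n}$, this gives
\[
\chi^2(\bar P\,\|\,P_0^{\otimes n})=\frac{(1+\E_{P_0}u^2)^n-1}J\le1 .
\]
The total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac12$.

Let $\phi$ be the fraction of indices $\ell$ on which $\hat\pi$ takes action $1$. On $\{r=1\}$, action $1$ has mean reward $2/3$ in $\I_0$ and $1/2$ in $\I_j$. The regret is therefore $(1-\phi)\E h(Z)/12$ in $\I_0$ and $\phi\,\E h(Z)/12$ in $\I_j$. The lemma follows from $\E_{P_0^{\otimes n}}[1-\phi]+\E_{\bar P}[\phi]\ge1/2$.
\end{proof}

For the proposition, take $Z\equiv c$, $h\equiv1$, $d=1$ and $J=\lceil\exp(2nc)\rceil$. Let $f$ be the logging policy of $\I_0$. It is $c$-accurate in every $\I_j$. It is also perfectly calibrated there, because it makes the constant prediction $3c/2$, which equals $\Pr[A_t=1]$.

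\section{Proof of Theorem \ref{thm:certificate}}
\label{app:certificate}

Let $\G_t$ be generated by all the contexts $X_1,\dots,X_n$ together with the first $t$ actions and rewards, and write $\E_t=\E[\,\cdot\mid\G_{t-1}]$. The later contexts are independent of the first $t$ rounds. So given $\G_{t-1}$, the action $A_t$ still has law $\ps_t(\cdot)$, and given also $A_t$, the reward still has mean $\mu(X_t,A_t)$. Define, with $0/0=0$,
\[
\Delta_t=\sum_a|\ps_t(a)-\fo_t(a)|,
\qquad
\zeta_t(a)=\frac{p_t(a)-\fo_t(a)}{p_t(a)+\fo_t(a)},
\qquad
\Lambda_t=\sum_a\frac{(p_t(a)-\fo_t(a))^2}{p_t(a)+\fo_t(a)} .
\]
All three are $\G_{t-1}$-measurable. We will use the following elementary fact twice:
\begin{equation}
\label{eqn:factor2}
\text{if one of $p_t(a),\fo_t(a)$ is at least twice the other, then }\ \max\{p_t(a),\fo_t(a)\}\le6\Lambda_t .
\end{equation}

\textbf{Part 1: the error of the forecasts.} We show that with probability at least $1-\delta/2$,
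\begin{equation}
\label{eqn:part1}
\sum_t\Delta_t\le n\gamma,
\qquad
\sum_t\Lambda_t\le4n\gamma,
\qquad
\sum_t\zeta_t(A_t)^2\le9n\gamma .
\end{equation}

Let $\bar\Delta_t$ be the mean of $\Delta_t$ given only the first $t-1$ rounds. By assumption, $\sum_t\bar\Delta_t\le n\alpha$. Since $\Delta_t/2\in[0,1]$, we have $\exp(\Delta_t/2)\le1+\Delta_t$. It follows that $\exp(\sum_t(\Delta_t/2-\bar\Delta_t))$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta/4$,
\begin{equation}
\label{eqn:realized}
\sum_t\Delta_t\le2n\alpha+2\log(4/\delta).
\end{equation}

Next, write $\fo_t=\frac12(p_t+\fo_t)-\frac12(p_t-\fo_t)$. Since $p_t$ and $\fo_t$ both sum to one,
\[
\sum_a\fo_t(a)\zeta_t(a)=-\frac{\Lambda_t}2,
\qquad\text{and also}\qquad
\sum_a\fo_t(a)\zeta_t(a)^2\le\Lambda_t .
\]
So the function $a\mapsto(1+\zeta_t(a)/2)^2$ has mean at most $1-\Lambda_t/4$ under $\fo_t$. Its values are within $1$ of $5/4$, so replacing $\fo_t$ by $\ps_t$ changes the mean by at most $\Delta_t$. Thus
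\[
\E_t\big(1+\zeta_t(A_t)/2\big)^2\le\exp(\Delta_t-\Lambda_t/4).
\]
By Markov's inequality again, with probability at least $1-\delta/4$,
\begin{equation}
\label{eqn:supermartingale}
\sum_t2\log\big(1+\zeta_t(A_t)/2\big)+\frac14\sum_t\Lambda_t\le\sum_t\Delta_t+\log(4/\delta).
\end{equation}

For $\zeta\in[-1,1]$ we have
\[
(1+\zeta/2)^2=1+\zeta+\zeta^2/4\ \ge\ (1+\zeta)(1+\zeta^2/8)\ \ge\ (1+\zeta)\exp(\zeta^2/9),
\]
where the last step uses $\log(1+v)\ge v/(1+v)$. The update \eqref{eqn:softbayes} says that $\rho_{t+1}(\fo)=\rho_t(\fo)/(1+\zeta_t(A_t))$. This includes the case $p_t(A_t)=0$, in which $\fo_t(A_t)=0$ because the weights are positive. Therefore
\[
\prod_t(1+\zeta_t(A_t))=\frac{\rho_1(\fo)}{\rho_{n+1}(\fo)}\ge\frac1M .
\]
Substituting these two facts and \eqref{eqn:realized} into \eqref{eqn:supermartingale} gives
\[
\frac19\sum_t\zeta_t(A_t)^2+\frac14\sum_t\Lambda_t\le\log M+2n\alpha+3\log(4/\delta)=n\gamma .
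\]
Together with \eqref{eqn:realized}, this proves \eqref{eqn:part1}.

\textbf{Part 2: the effect on the value estimates.} Fix $\pi$ and $\tau\in\T$. From now on we abbreviate
\[
p_t=p_t(\pi(X_t)),\qquad \fo_t=\fo_t(\pi(X_t)),\qquad \ps_t=\ps_t(\pi(X_t)),\qquad \mu_t=\mu(X_t,\pi(X_t)).
\]
Let $\Gamma_t=m_t+I_t(Y_t-m_t)w(\fo_t)$. This is the summand of \eqref{eqn:estimator} with the same decision $m_t$, but with $\fo$ in place of the forecast. We show that \eqref{eqn:part1} implies, deterministically,
\begin{equation}
\label{eqn:part2}
\Big|\widehat V_\tau(\pi)-\avg\Gamma_t\Big|\le\frac{12\gamma}\tau .
\end{equation}

For $0\le v<v'\le1$,
\begin{equation}
\label{eqn:weights}
\tau\,|w(v)-w(v')|=\frac{\tau\,(\max\{v',\tau\}-\max\{v,\tau\})}{\max\{v',\tau\}\max\{v,\tau\}}\le\frac{v'-v}{v'}\le\min\Big\{1,\ \frac{2(v'-v)}{v'+v}\Big\}.
\end{equation}
In particular $|x_t(f)|\le1/6$, so all the weights $W_t^\pm(f)$ are positive. In round $t$, their total changes by
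\[
\sum_f\big(W^+_{t-1}(f)-W^-_{t-1}(f)\big)x_t(f)=\frac\tau6\,I_t\,(Y_t-m_t)\,Q_t .
\]
If $Q_t>0$, then $m_t=1\ge Y_t$. Otherwise $m_t=0\le Y_t$. In both cases the change is nonpositive. Hence $W_n^\pm(\fo)\le2M$. Taking logarithms and using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we obtain
\[
\Big|\sum_tx_t(\fo)\Big|\le\log(2M)+\sum_tx_t(\fo)^2 .
\]
The term $x_t(\fo)$ vanishes unless $A_t=\pi(X_t)$, so \eqref{eqn:weights} gives $|x_t(\fo)|\le|\zeta_t(A_t)|/3$. By \eqref{eqn:part1} and $\log(2M)\le n\gamma$, the right-hand side is at most $2n\gamma$. Since the left-hand side of \eqref{eqn:part2} equals $\frac6{n\tau}|\sum_tx_t(\fo)|$, the claim follows.

\textbf{Part 3: the confidence width.} We need two more events.

Condition on $\G_0$, and fix an action pattern of $\Pi$ and $\lambda,\tau\in\T$ with $\lambda\le\tau$. For these fixed choices, $m_t$ is $\G_{t-1}$-measurable. Hence $\E_t\Gamma_t-\mu_t=(\mu_t-m_t)(\ps_tw(\fo_t)-1)$, which gives
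\begin{equation}
\label{eqn:bias}
|\E_t\Gamma_t-\mu_t|\le\one[\fo_t<\tau]+\Delta_t/\tau .
\end{equation}
Let $\xi_t=\Gamma_t-\E_t\Gamma_t$. Given $\G_{t-1}$, the variable $I_t(Y_t-m_t)$ lies in an interval of length one, so $|\lambda\xi_t|\le\lambda/\tau\le1$. Also
\begin{equation}
\label{eqn:variance}
\lambda\,\E_t\xi_t^2\le\lambda\,(\fo_t+\Delta_t)\,w(\fo_t)^2\le\min(1,\lambda/\fo_t)+\Delta_t/\tau .
\end{equation}
Since $\exp(v)\le1+v+v^2$ for $|v|\le1$, each of the two variables $\exp(\sum_t(\pm\lambda\xi_t-\lambda^2\E_t\xi_t^2))$ has expectation at most one. Therefore
\begin{equation}
\label{eqn:freedman}
\Big|\avg\xi_t\Big|\le\avg\lambda\,\E_t\xi_t^2+\frac\eps\lambda
\end{equation}
except with probability $2\exp(-n\eps)$. There are at most $N|\T|^2$ choices of the pattern, $\lambda$ and $\tau$. So \eqref{eqn:freedman} holds for all of them with probability at least $1-\delta/4$. On this event we may choose them after seeing the data.

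The functions $x\mapsto\mu(x,\pi(x))-\frac12$ take values in $[-\frac12,\frac12]$ and have at most $N$ patterns on $n$ points. By symmetrization and Massart's finite class lemma, $\E\sup_\pi|\frac1n\sum_t\mu_t-V(\pi)|\le\sqrt{2\log(2N)/n}$. McDiarmid's inequality then gives, with probability at least $1-\delta/4$,
\begin{equation}
\label{eqn:contexts}
\sup_{\pi\in\Pi}\Big|\avg\mu_t-V(\pi)\Big|\le\sqrt{\frac{2\log(2N)}n}+\sqrt{\frac{\log(4/\delta)}{2n}}\le3\sqrt\eps .
\end{equation}

Assume from now on that \eqref{eqn:part1}, \eqref{eqn:freedman} and \eqref{eqn:contexts} hold. This has probability at least $1-\delta$. Fix $\pi$, take $\lambda=\hat\lambda$, $\theta=\hat\theta$ and $\tau=\max\{\lambda,\theta/2\}\in\T$, and put
\[
s=\avg\min(1,\lambda/p_t),\qquad F=\avg\one[p_t<\theta].
\]
Then $\widehat S(\pi)=s+\eps/\lambda$, $\widehat H(\pi)=F+\gamma/\theta$, and $\gamma/\tau\le2\gamma/\theta$.

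Let $B=\{t:\fo_t<p_t/2\}$. By \eqref{eqn:factor2}, every $t\in B$ has $p_t<\theta$ or $\Lambda_t\ge\theta/6$. With \eqref{eqn:part1}, this gives
\[
|B|/n\le F+24\gamma/\theta .
\]
For $t\notin B$, we have
\begin{align*}
\one[\fo_t<\tau]&\le\one[p_t<2\lambda]+\one[p_t<\theta]\le2\min(1,\lambda/p_t)+\one[p_t<\theta],\\
\min(1,\lambda/\fo_t)&\le2\min(1,\lambda/p_t).
\end{align*}
The four sources of error are now bounded as follows:
\begin{align*}
\Big|\widehat V(\pi)-\avg\Gamma_t\Big|&\le24\gamma/\theta&&\text{by \eqref{eqn:part2}},\\
\Big|\avg\xi_t\Big|&\le2s+\eps/\lambda+F+26\gamma/\theta&&\text{by \eqref{eqn:variance} and \eqref{eqn:freedman}},\\
\Big|\avg(\E_t\Gamma_t-\mu_t)\Big|&\le2s+2F+26\gamma/\theta&&\text{by \eqref{eqn:bias}},\\
\Big|\avg\mu_t-V(\pi)\Big|&\le\tfrac32\widehat S(\pi)&&\text{by \eqref{eqn:contexts}}.
\end{align*}
The last line uses $\widehat S(\pi)\ge\lambda+\eps/\lambda\ge2\sqrt\eps$. The four bounds sum to at most $6\widehat S(\pi)+76\widehat H(\pi)$, which proves \eqref{eqn:valid}.

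\textbf{Part 4: the regret.} By \eqref{eqn:valid} and the definition of $\hat\pi$,
\[
V(\hat\pi)\ge\widehat V(\hat\pi)-R(\hat\pi)\ge\widehat V(\pi)-R(\pi)\ge V(\pi)-2R(\pi).
\]
This gives the first inequality in \eqref{eqn:oracle}. It remains to compare $R(\pi)$ with the true propensities.

If $\eps>1$ then $S(\,\cdot\,;\eps)=1$, and if $\gamma>1$ then $H(\,\cdot\,;\gamma)=1$. In either case there is nothing to prove. So assume $\eps,\gamma\le1$, and note that both are at least $1/n$. Let $U$ be a uniformly random entry of the list $p_1,\dots,p_n$. We claim that
\[
\widehat S(\pi)\le2S(U;\eps),\qquad\widehat H(\pi)\le2H(U;\gamma).
\]
Indeed, rounding a parameter in $[1/n,1]$ down to $\T$ at most doubles either objective in \eqref{eqn:costs}. A parameter outside $[1/n,1]$ gives a value of at least $1$, while the grid point $1$ gives at most $2$.

Let $B'=\{t:p_t<\ps_t/4\}$ and take $t\in B'$. If $\fo_t\ge\ps_t/2$, then $\fo_t>2p_t$, and \eqref{eqn:factor2} gives $\ps_t\le12\Lambda_t$. Otherwise $\ps_t\le2\Delta_t$. By \eqref{eqn:part1}, $\sum_{t\in B'}\ps_t\le50n\gamma$. Hence $|B'|/n\le\Pr[Z_\pi^n<\theta]+50\gamma/\theta$ for every $\theta>0$, and so
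\[
|B'|/n\le50\,H(Z^n_\pi;\gamma).
\]
Outside $B'$ we have $p_t\ge\ps_t/4$. Dividing the parameters in \eqref{eqn:costs} by four therefore gives
\[
S(U;\eps)\le4S(Z_\pi^n;\eps)+|B'|/n,
\qquad
H(U;\gamma)\le4H(Z_\pi^n;\gamma)+|B'|/n .
\]
Combining the last three displays proves the second inequality in \eqref{eqn:oracle}.

\section{Proof of Theorem \ref{thm:minimax}}
\label{app:minimax}

Write $\gamma_0=\alpha+\log M/n$.

\subsection{Upper bound}

Apply Theorem~\ref{thm:certificate} with $\delta=1/n$ and $\pi=\pi^\star$. The regret is at most one on the failure event. The expectation of an infimum is at most the infimum of the expectations, so $\E S(Z^n_{\pi^\star};\eps)\le S(Z_{\pi^\star};\eps)\le S(Z;\eps)$, and likewise for $H$. Thus
\[
\E[\regret]\le C\big(S(Z;\eps)+H(Z;\gamma)\big)+1/n .
\]
We have $S(Z;\eps)\ge\min\{1,2\sqrt\eps\}\ge1/n$. By \eqref{eqn:params}, $\gamma\le2\gamma_0+3\eps\le5\max\{\gamma_0,\eps\}$, so Lemma~\ref{lemma:costs}(a) gives
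\[
H(Z;\gamma)\le5H(Z;\gamma_0)+5S(Z;\eps).
\]
Finally, $\eps\le Cd\log(nK)/n$, so the same lemma gives $S(Z;\eps)\le C\sqrt{\log(nK)}\,S(Z;d/n)$.

\subsection{Lower bound}

We use only actions $0$ and $1$. Any other actions have propensity zero and are not taken by $\Pi$.

\textbf{Part 1: the selection cost.} Let $\gamma_1=\max\{\alpha,\ \log M/(2n)\}$, so that $\gamma_0\le3\gamma_1$. By Lemma~\ref{lemma:costs}, there is a function $h$ with
\[
\E[Zh(Z)]\le\gamma_1,\qquad \E h(Z)\ge H(Z;\gamma_1)/2\ge H/6 .
\]
We use the construction of Appendix~\ref{app:trust} with this $h$.
\begin{itemize}
\item If $\gamma_1=\alpha$, take $J=\lceil\exp(2n\alpha)\rceil$, and let $\F$ contain only the logging policy of $\I_0$. This model is $\alpha$-accurate in all the instances.
\item Otherwise $M\ge2$ and $\exp(2n\gamma_1)=M$. Take $J=M-1$, and let $\F$ contain the logging policies of $\I_0,\dots,\I_J$. This model is exact in all the instances.
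\end{itemize}
In both cases the instances are admissible in \eqref{eqn:minimax} and Lemma~\ref{lemma:hidden} applies. Hence $\mathfrak R(Z)\ge\E h(Z)/48\ge H/288$.

\textbf{Part 2: the sampling cost.} This is an application of Assouad's method. Take $g$ from Lemma~\ref{lemma:costs}(b) with $\eps=d/n$. A context is $(z,\ell)$, where $z$ is distributed as $Z$ and $\ell$ is independent and uniform on $\{1,\dots,d\}$. As before, $\Pi$ consists of all maps from $\ell$ to $\{0,1\}$. Action $1$ has propensity $z$, and $\F$ contains only this logging policy. The model is exact, and every policy has $Z_\pi\succeq Z$.

Action $0$ pays $1/2$. In the instance indexed by $\sigma\in\{-1,1\}^d$, action $1$ has a Bernoulli reward with mean $1/2+\sigma_\ell\,g(z)/8$. We use the bound $\mathrm{KL}(\mathrm{Ber}(v)\,\|\,\mathrm{Ber}(v'))\le(v-v')^2/(v'(1-v'))$. If two sign vectors differ in one coordinate, the KL divergence between the laws of their samples is at most
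\[
\frac nd\,\E\bigg[Z\cdot\frac{(g(Z)/4)^2}{15/64}\bigg]\le\frac4{15}.
\]
By Pinsker's inequality, their total variation distance is less than $1/2$. So for uniformly random $\sigma$, any learner chooses the wrong action at each index $\ell$ with probability at least $1/4$. Each such mistake costs $\E g(Z)/(8d)$. Hence $\mathfrak R(Z)\ge\E g(Z)/32\ge S/64$.

The two parts give $S+H\le(64+288)\,\mathfrak R(Z)=352\,\mathfrak R(Z)$, which completes the proof.

\end{document}
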